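# The optimal mistake bound for tracking with Budget Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget Perceptron stores at most $B$ examples. Its mistakes can be bounded in terms of the hinge loss $L$, the norm $U$ and the total shift $S$ of a changing sequence of hypotheses, but the known bounds do not determine what the shift really costs. We find the minimax number of mistakes of deterministic learners up to a factor $1+o(1)$. The result holds for all $L$, provided that $U$ and $S/(U+\ln B)$ are large and $U^2/B$ is bounded below one. For any fixed accuracy, a single algorithm attains the optimum; it stores its last $B$ mistakes and is told none of $L$, $U$ and $S$. When $L=0$ the optimum is $c\cdot US$, where $c$ is an explicit function of $B/U^2$ that behaves like $1+2e^{-B/U^2}$. Thus the price of a budget decays exponentially. By comparison, Sutskever's bound for the Randomized Budget Perceptron gives $64US$, and the classical bound without a budget gives $2US$.

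## 1. Introduction

An online learner that runs for a long time meets two difficulties: the best hypothesis changes, and the past no longer fits in memory. Both call for forgetting. This paper works out how many mistakes the two difficulties force when they occur together.

### 1.1. Perceptrons

In round $i$ the learner sees an instance $x_i$, predicts a label, and is then told the true label $y_i\in\{-1,1\}$. The Perceptron (Rosenblatt, 1958) predicts $\operatorname{sign}\langle w,x_i\rangle$ and adds $y_ix_i$ to $w$ after a mistake. Suppose that $\|x_i\|\le1$. If one vector of norm $U$ has margin at least 1 on every example, the Perceptron makes at most $U^2$ mistakes (Novikoff, 1963).

If this vector may travel a total distance $S$, then projecting $w$ onto a ball gives the bound $U^2+2US$ (see Herbster & Warmuth, 2001; Kivinen et al., 2004). For general convex losses, the optimal dependence on $S$ is known up to constant factors (Zhang et al., 2018).

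### 1.2. Kernels

A kernel learner replaces $x$ by a vector $\phi(x)$ in a Hilbert space, which it accesses through $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$. We assume that $\|\phi(x)\|\le1$. A sequence of examples is *$(L,U,S)$-trackable* if there are comparison vectors $u_i$ with

$$\sum_i\max\bigl(0,1-y_i\langle u_i,\phi(x_i)\rangle\bigr)\le L,\qquad \max_i\|u_i\|\le U,\qquad \sum_i\|u_{i+1}-u_i\|\le S.$$

The last sum is called the shift. We write $M$ for the number of mistakes.

### 1.3. Budget

A learner *has budget $B$* if it selects at most $B$ earlier instances before each round, and its prediction depends on the new instance $x$ only through $\kappa(x,x)$ and the kernel values between $x$ and the selected instances. Its state is otherwise unrestricted. We take $B=2k\ge2$ and put $n=B+1$. For an odd budget, our upper bound applies with $B-1$ and our lower bound with $B+1$.

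The Forgetron (Dekel et al., 2008) competes with a fixed vector whose norm is of order $\sqrt{B/\ln B}$, and its authors showed that the norm $\sqrt n$ is out of reach. Ahpatron (Liao et al., 2024) competes deterministically with a fixed vector of norm $\sqrt B/4$. The Randomized Budget Perceptron (Cavallanti et al., 2007) handles shifting vectors with norms close to $\sqrt B$, in expectation.

The work closest to ours is Sutskever (2009). Its Theorem 1 states that a variant of the randomized algorithm satisfies

$$\tfrac34\,\mathbb E[M]\le L+\tfrac B2+6S\sqrt B\qquad\text{for }U\le\sqrt B/8.\tag{1}$$

Its Theorem 2 is a deterministic analogue for $U$ of order $\sqrt{B/\ln B}$.

We replace eq. 1 by the optimal bound. Let $M^*$ be the smallest number of mistakes that, for every kernel, some deterministic learner with budget $B$ can guarantee on all $(L,U,S)$-trackable sequences. Section 2 defines an explicit curve $(a_\lambda,b_\lambda)_{\lambda\ge0}$ that depends only on $B$. Put

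$$m^*=\min_{\lambda\ge0:\ a_\lambda U<1}\ \frac{L+b_\lambda S}{1-a_\lambda U}.\tag{2}$$

Theorem 1 gives an upper bound that holds on every interval of rounds. Theorem 2 shows that $M^*\ge\lfloor m^*\rfloor$. Theorem 3 concludes that $M^*-L=(1+o(1))(m^*-L)$ in the regime stated in the abstract. The case $L=0$ also identifies the optimal leading constant for learners that have no budget.

We borrow several ideas. Summing one learner per temporal feature is the method of Zhang et al. (2023), whose bounds carry logarithmic factors; see also Jacobsen et al. (2025). Running a grid of tunings in parallel follows Zhang et al. (2018). We combine the tunings with Prod (Cesa-Bianchi et al., 2007), using several learning rates (Gaillard et al., 2014) and fixed share (Herbster & Warmuth, 1998). Our windows come from the Green's function method for sharp interpolation inequalities (see Ilyin et al., 2015). The adversary in the lower bound is that of Dekel et al. (2008). What is new is an exact decomposition of a shifting comparator into pieces that fit within the budget, together with a comparator showing that this decomposition loses nothing.

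## 2. Online convex programming in a window

A *window* is a nonzero, finitely supported real sequence $c=(c_t)$, and $\|c\|$ is its Euclidean norm. We need a weighted form of the tracking bound of Zinkevich (2003).

**Lemma 1:**

Let $c$ be a window, let $\rho\ge0$, and let $\eta=\rho/\|c\|$.

Let $\xi_1,\dots,\xi_m$ be vectors of norm at most 1.

Let $\pi_\rho$ be the projection onto the ball of radius $\rho$ about the origin, and define

$$v_1=0,\qquad v_{t+1}=\pi_\rho(v_t+\eta c_t\xi_t).\tag{3}$$

Let $p_1,\dots,p_m$ lie in this ball and have shift $\sigma$.

Then

$$\sum_{t=1}^m c_t\langle p_t-v_t,\xi_t\rangle\le\|c\|(\rho+\sigma).$$

We call the process in eq. 3 the *component* with window $c$ and radius $\rho$.

**Proof:**

The case $\rho=0$ is trivial. Otherwise, since projecting does not increase the distance to $p_t$,

$$2\eta c_t\langle p_t-v_t,\xi_t\rangle\le\|v_t-p_t\|^2-\|v_{t+1}-p_t\|^2+\eta^2c_t^2.$$

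The last terms sum to at most $\rho^2$. The differences sum to

$$2\langle v_{m+1},p_m\rangle-\|v_{m+1}\|^2+2\sum_{t=2}^m\langle v_t,p_{t-1}-p_t\rangle\le\rho^2+2\rho\sigma.$$

Dividing by $2\eta$ gives the claim. ∎

We next define our two windows. For $\lambda\ge0$ let

$$h(d)=\frac{\cosh\bigl(\lambda(k+\frac12-|d|)\bigr)}{Z}\,\mathbf 1[|d|\le k],\qquad g(d)=\mathbf 1[d\ge0]-\sum_{j\le d}h(j),$$

where $Z$ makes $h$ sum to 1. The curve in eq. 2 is

$$a_\lambda=\|h\|,\qquad b_\lambda=\|g\|.$$

For example, $a_0^2=1/n$ and $b_0^2=(n^2-1)/(12n)$. We usually drop the subscript, and we write $h_0=h(0)$, $\theta=n\lambda/2$ and $\mu=4\sinh^2(\lambda/2)$.

For $d\ge0$, symmetry gives

$$g(d)=-g(-1-d)=\tfrac12\Bigl(1-\sum_{|j|\le d}h(j)\Bigr).\tag{4}$$

So $|g|\le1/2$, the support of $g$ is $\{-k,\dots,k-1\}$, and both windows are nonnegative and nonincreasing on $d\ge0$. Since $g(d)-g(d-1)=\mathbf 1[d=0]-h(d)$, summation by parts shows that every scalar or vector sequence $f$ satisfies

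$$f(0)=\sum_{d=-k}^{k}h(d)f(d)+\sum_{d=-k}^{k-1}g(d)\bigl(f(d)-f(d+1)\bigr).\tag{5}$$

**Lemma 2:**

Let $\lambda\ge0$. Then

(i) $h(d)-h(d+1)=\mu g(d)$ for $-k\le d<k$, and $h_0=a^2+\mu b^2$;

(ii) $h_0^2\le a^2/n+\mu ab$;

(iii) $0\le a^2-\mu b^2\le1/n+h_0^3$;

(iv) $a^2\ge1/n$ and $ab\le1/2$, and if $a\le1/2$ then $ab\ge1/12$.

**Proof:**

Parts (i)–(iii) are immediate for $\lambda=0$, so for these parts let $\lambda>0$.

(i) The formulas for a difference of hyperbolic sines or cosines give, for $0\le d<k$,

$$g(d)=\frac{\sinh(\lambda(k-d))}{\sqrt\mu\,Z},\qquad h(d)-h(d+1)=\frac{\sqrt\mu\,\sinh(\lambda(k-d))}{Z}.$$

Negative $d$ follow by symmetry. The second claim is eq. 5 with $f=h$.

(ii) By (i) and Cauchy–Schwarz,

$$2\bigl(h_0^2-h(k)^2\bigr)=\sum_{d=-k}^{k-1}|h(d)-h(d+1)|\bigl(h(d)+h(d+1)\bigr)\le2\mu ab.$$

Also $h(k)^2\le a^2/n$, because $h(k)$ is the smallest of the $n$ nonzero entries.

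(iii) Summing geometric series gives $Z=\sinh\theta\coth(\lambda/2)$ and

$$Zh_0=\cosh\theta,\qquad 2Z^2a^2=\sinh2\theta\,\coth\lambda+n,\qquad 2Z^2\mu b^2=\frac{\sinh2\theta}{\sinh\lambda}-n.\tag{6}$$

Hence $a^2-\mu b^2=n/Z^2+h_0\tanh^2(\lambda/2)$. Now use $Z\ge n$ and $h_0=\tanh(\lambda/2)\coth\theta\ge\tanh(\lambda/2)$.

(iv) The bound $a^2\ge1/n$ is Cauchy–Schwarz. If $ab>1/2$, then (i) and (ii) give

$$a^4+2\mu a^2b^2\le h_0^2\le a^2/n+2\mu a^2b^2,$$

so $a^2\le1/n$. Since $b^2\le n/4$, this contradicts $ab>1/2$.

Finally, let $a\le1/2$. By (i) and (iii), $h_0\le2a^2\le1/2$. By eq. 4, $g(d)\ge\frac12-(d+\frac12)h_0$ for $d\ge0$. The right side is at least $1/4$ for $\lfloor\frac1{4h_0}+\frac12\rfloor\ge\frac1{8h_0}$ values of $d\ge0$. Counting both sides of the window, we get $b^2\ge1/(64h_0)\ge1/(128a^2)$. ∎

## 3. Bounding the regret

Our algorithm changes its state only after a mistake, so from now on the time $t$ counts mistakes. Let $z_t=y\phi(x)$ be the signed example of the $t$-th mistake, and let $u_t$ be the comparison vector in that round. Passing to this subsequence does not increase the shift. Put $\psi(r)=\min(1,r)$. The hinge loss is $1-\psi$ and is nonnegative, so

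$$M-L\le\sum_t\psi(\langle u_t,z_t\rangle).\tag{7}$$

As a baseline, consider the known device of restarting (see, e.g., Li & Liao, 2024). Predict with one component of radius $U$ whose window consists of $n$ ones, feed it $\xi_t=z_t$, and restart it after every $n$ mistakes. Since $\langle v_t,z_t\rangle\le0$, Lemma 1 gives $M\le L+UM/\sqrt n+\sqrt n(U+S)$. This already improves each term of eq. 1 for every $B$, but it overpays for the shift: for $L=0$ its bound is at least $4US$.

To pay the right amount, apply eq. 5 to $f(d)=u_{t-d}$:

$$u_t=\sum_\tau h(t-\tau)\,u_\tau+\sum_\tau g(t-\tau)\,(u_\tau-u_{\tau-1}).\tag{8}$$

As a function of $t$, each summand is a *fixed* vector times a window of length at most $n$. A component can compete with it while storing only $B$ examples. If every radius is chosen correctly, the costs in Lemma 1 add up to about $aUM+bS$.

The correct radii depend on when the comparator moves, and a constant-factor loss in learning them would spoil the result. We will show that a coarse description of the motion is enough. Because the hinge loss is bounded on one side, learning this description has an arbitrarily small relative cost when $U$ is large.

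### 3.1. The windowed Forgetron

Fix an integer $q\ge2$, which controls the accuracy.

**Scales.** Group the values of $\lambda$ with $a_\lambda\le1/q$ according to the integer parts of $\log_{1+1/q}a_\lambda$ and $\log_{1+1/q}b_\lambda$, and fix a representative of each group. A *scale* is a pair $(\lambda,V)$, where $\lambda$ is a representative, $V=(1+1/q)^i$ for an integer $i\ge0$, and $a_\lambda V\le1$. By Lemma 2(iv) there are $O(q^3\ln^2n)$ scales. For each scale put

$$\ell=\Bigl\lfloor\frac1{q^2a^2}\Bigr\rfloor,\quad J=q^3,\quad N=J\ell,\quad\delta=\frac V{q^4},\quad\beta=\frac a{q^5},\quad K=2JV.$$

These numbers satisfy

$$1\le\ell\le n,\qquad\frac q{2a^2}\le N\le\frac q{a^2}\le qn,\qquad\frac1a\le12b,\qquad\beta K\le\frac12.\tag{9}$$

The scale divides time into *epochs* of $N$ mistakes. It divides each epoch into consecutive *cells* $C_1,\dots,C_J$ of $\ell$ mistakes. Let $t_j$ be the first time in $C_j$, and let $t_{J+1}$ be the first time after the epoch.

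**Experts.** A *profile* is a list of $3J+1$ radii $\rho_j,\rho'_j,\rho''_j$ from $\{0,\delta,2\delta,\dots,2V\}$. There are $P=(2q^4+1)^{3J+1}$ profiles. An *expert* is a scale together with a profile, and $R$ is the total number of experts. At the start of each of its epochs, an expert discards its old components and starts the following ones from zero:

- for $j\le J$ and each $\tau\in C_j$, one with window $h(\cdot-\tau)$ and radius $\rho_j$;
- for $j\le J+1$, one with window $g(\cdot-t_j)$ and radius $\rho'_j$;
- for $j\le J$, one with window $\mathbf 1_{C_j}$ and radius $\rho''_j$.

The vector of expert $\omega$ is $w^\omega_t=\sum c_tv_t$, summed over its components. Its norm is at most $2V+(J+1)V+2V\le K$.

---

**Algorithm 1** The windowed Forgetron.

**Input:** the budget $B$ and the accuracy $q$.

Give every expert the weight $W_\omega=1/R$. For $t=1,2,\dots$:

1. Set $w_t=\sum_\omega W_\omega\beta_\omega w^\omega_t$. Predict $\operatorname{sign}\langle w_t,\phi(x)\rangle$ until a mistake $z_t$ occurs.
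2. For each $\omega$, set $r^\omega_t=\psi(\langle w^\omega_t,z_t\rangle)$. Update its components by eq. 3, with $\xi_t=z_t$ if $r^\omega_t<1$ and $\xi_t=0$ otherwise.
3. Multiply each $W_\omega$ by $1+\beta_\omega r^\omega_t$, and normalize the weights to sum to 1.
4. Replace each $W_\omega$ by $(1-1/n)W_\omega+1/(nR)$.
5. For each scale whose epoch has just ended, replace the weights of its $P$ experts by their average and start a new epoch.

---

We set $\operatorname{sign}0=1$, and $w_t=0$ if there are no scales. Every window is supported on at most $n$ consecutive times, and projection only rescales a vector. This gives the following fact.

**Fact 1:** *The vector $w_t$ is a linear combination of $z_{t-B},\dots,z_{t-1}$, and no earlier example is needed again. So Algorithm 1 has budget $B$.*

Fix an $(L,U,S)$-trackable interval of rounds. Let $I$ be the set of its mistake times, let $M=|I|\ge1$, and set $u_t=0$ for $t\notin I$. Fix a scale with $V\ge U$. Let $E$ be the number of its epochs that meet $I$, so that

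$$E\le2+M/N\le2+2a^2M/q.\tag{10}$$

Sums of the gains $\psi(\cdot)$ and $r_t$ below run over these epochs and stop at the end of $I$.

**A good expert for each epoch.** Consider one such epoch $\mathcal E$. Let $M_{\mathcal E}=|I\cap\mathcal E|$. Let $S_{\mathcal E}$ be the shift of the two-sided sequence that equals $u_t$ on $I\cap\mathcal E$ and is zero elsewhere. Then $\sum_{\mathcal E}S_{\mathcal E}\le S+2VE$.

Put $p_j=u_{t_j}$ for $1\le j\le J$, and $p_0=p_{J+1}=0$. Apply eq. 8 to the sequence that equals $p_j$ on $C_j$ and vanishes outside $\mathcal E$. For $t\in\mathcal E$ we obtain

$$u_t=\sum_{j=1}^J\sum_{\tau\in C_j}h(t-\tau)p_j+\sum_{j=1}^{J+1}g(t-t_j)(p_j-p_{j-1})+\sum_{j=1}^J\mathbf 1_{C_j}(t)(u_t-p_j).\tag{11}$$

This has one summand for each component. Choose the profile as follows:

- $\rho_j=V$ if $t_j\in I$, and $\rho_j=0$ otherwise;
- $\rho'_j$ is $\|p_j-p_{j-1}\|$, rounded up to a multiple of $\delta$;
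- $\rho''_j$ is $\max_{t\in C_j}\|u_t-p_j\|$, rounded up in the same way.

All these radii are at most $2V$. At most $M_{\mathcal E}/\ell+1$ of the $\rho_j$ are nonzero, and $\sum_j\rho'_j\le S_{\mathcal E}+(J+1)\delta$. If $S_j$ is the shift of $(u_t)$ within $C_j$, then $\rho''_j\le S_j+\delta$ and $\sum_jS_j\le S_{\mathcal E}$.

Let $\omega$ be this expert, and write $r_t=r_t^\omega$. Concavity of $\psi$ gives

$$\psi(\langle u_t,z_t\rangle)-r_t\le\langle u_t-w^\omega_t,\xi_t\rangle.$$

Substitute eq. 11 and apply Lemma 1 to each component. For a component of the third kind, apply it on its own cell only. The result is

$$\begin{aligned}\sum_{t\in\mathcal E}\bigl(\psi(\langle u_t,z_t\rangle)-r_t\bigr)&\le aV(M_{\mathcal E}+\ell)+b\bigl(S_{\mathcal E}+(J+1)\delta\bigr)+\sqrt\ell\,(2S_{\mathcal E}+J\delta)\\&\le aVM_{\mathcal E}+\Bigl(1+\frac{24}q\Bigr)bS_{\mathcal E}+\frac{14}q\,bV.\end{aligned}$$

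The second line uses $a\ell\le6b/q$, $\sqrt\ell\le12b/q$, $J\delta=V/q$ and $q\ge2$.

Let $G=\sum_tr_t$, where in each epoch we follow the expert chosen for it. Summing over the epochs, and using eq. 7 and $\psi(0)=0$, we get

$$M-L\le G+aVM+\Bigl(1+\frac{24}q\Bigr)bS+\Bigl(2+\frac{62}q\Bigr)bVE.\tag{12}$$

**The chosen experts gain little.** Every expert has $r_t^\omega\in[-K_\omega,1]$, so the factors in step 3 are at least $1/2$ by eq. 9. Since $z_t$ is a mistake,

$$\sum_\omega W_\omega(1+\beta_\omega r^\omega_t)\le1+\langle w_t,z_t\rangle\le1.$$

Normalization therefore never decreases a weight.

Now follow the weight of the chosen expert. At the start of the first of the $E$ epochs it is at least $1/(nR)$. Steps 3 and 4 multiply it by at least $(1-1/n)(1+\beta r_t)$. Step 5 hands at least a fraction $1/P$ of it to the next chosen expert. No weight exceeds 1, and $(1-1/n)^N\ge e^{-2q}$ by eq. 9. Hence

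$$\sum_t\ln(1+\beta r_t)\le\ln(nR)+E(\ln P+2q).$$

We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Also $(r_t+K)(1-r_t)\ge0$, which means that $r_t^2\le K-(K-1)r_t$. If $G\ge0$, it follows that $\sum_tr_t^2\le KNE$. It is essential that this is linear in $K$ and not quadratic.

Put $D=q^5(\ln P+2q)$. By eq. 9, $\beta KN\le2V/(qa)\le24bV/q$. Dividing by $\beta$, we obtain

$$G\le\frac{q^5\ln(nR)}a+E\Bigl(\frac Da+\frac{24}q\,bV\Bigr),\tag{13}$$

which also holds trivially if $G<0$.

**Choosing the parameters.** After substituting eq. 13 into eq. 12, the terms proportional to $E$ total $E\bigl((2+86/q)bV+D/a\bigr)$. By eq. 10 and the inequalities $q\ge2$, $2ab\le1$ and $1/a\le12b$, this is at most

$$4\Bigl(1+\frac{43}q\Bigr)bV+24Db+\frac{45}q\,aVM+DaM.$$

Therefore

$$M-L\le\Bigl(1+\frac{45}q\Bigr)\bigl(aVM+b(S+4V)\bigr)+DaM+\bigl(24D+12q^5\ln(nR)\bigr)b.\tag{14}$$

Given $\varepsilon\in(0,1]$, take $q=\lceil50/\varepsilon\rceil$, so that $(1+45/q)(1+1/q)^2\le1+\varepsilon$. Note that $D=O(q^8\ln q)$ and $\ln R=O(q^3\ln q+\ln n)$.

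Consider any $\lambda$ with $a_\lambda\le1/q$. Its representative has $a\le(1+1/q)a_\lambda$ and $b\le(1+1/q)b_\lambda$. Let $V$ be the least power $(1+1/q)^i$, $i\ge0$, that is at least $U$, so $V\le(1+1/q)U+1$. If $aV\le1$, this pair is a scale and eq. 14 holds. If $aV>1$, eq. 14 is trivially true. In either case we get eq. 15 below. For $a_\lambda>1/q$, eq. 15 is trivial once $C\ge q$.

We can also eliminate $\lambda$. By Lemma 2(i), $\mu b/a$ varies continuously from 0 towards $\sqrt2$ as $\lambda$ runs from 0 to $\infty$, because $h$ tends to the indicator of 0. Let $\bar U$ and $\bar S$ be as in the theorem below. If $\bar S<\bar UM$, choose $\lambda$ with $\mu b/a=\bar S/(\bar UM)$. Then $a\bar UM+b\bar S=\bar UMh_0/a$, and Lemma 2(ii) gives eq. 16. If $\bar S\ge\bar UM$, eq. 16 is trivial because $\bar U\ge1$. We have proved:

**Theorem 1:** *For every $\varepsilon\in(0,1]$ there is a constant $C=O(\varepsilon^{-8}\ln(2/\varepsilon))$ with the following property. Run Algorithm 1 with budget $B$ and $q=\lceil50/\varepsilon\rceil$ on any sequence. Let $M$ be its number of mistakes on any $(L,U,S)$-trackable interval of rounds, and put*

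$$\bar U=(1+\varepsilon)U+C,\qquad\bar S=(1+\varepsilon)(S+4U)+C\ln n.$$

*Then, simultaneously for all $\lambda\ge0$,*

$$M\le L+a_\lambda\bar UM+b_\lambda\bar S.\tag{15}$$

*In particular,*

$$M\le L+\sqrt{\frac{\bar U^2M^2}{B+1}+\bar U\bar SM}.\tag{16}$$

To compare with eq. 1, take $\lambda=0$, $\varepsilon=1/50$ and $U\le\sqrt B/8$. For all large $B$ we get the deterministic bound

$$0.87\,M\le L+0.15\,B+0.3\,S\sqrt B.$$

The other values of $\lambda$ give an unbounded improvement when $U\ll\sqrt B$. For $L=0$ and $\bar U^2<n$, eq. 16 reads $M\le\bar U\bar S/(1-\bar U^2/n)$. So the shift is multiplied by about $U$ in place of $\sqrt B$, although the algorithm does not know $U$.

### 3.2. Arbitrary budget learners

Let $1<U<\sqrt n$, $S>0$ and $L\ge0$. For $\lambda>0$ define a margin and a speed by

$$\gamma=Uh_0/a,\qquad s=U\mu b/a.$$

By Lemma 2(i), $\gamma=aU+bs$. As $\lambda\to0$ we have $\gamma\to U/\sqrt n<1$ and $s\to0$. As $\lambda\to\infty$ we have $\gamma\to U>1$. By continuity, some $\lambda$ satisfies $(1-\gamma)S/s=L$. Call any such $\lambda$ *critical*, fix one, and put $T=S/s$. Then

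$$\gamma\le1,\qquad 1-aU\ge bs>0,\qquad(1-aU)T=L+bS.\tag{17}$$

For any $\lambda'\ge0$, apply eq. 5 with the windows of $\lambda'$ to $f=(U/a)h$. Cauchy–Schwarz and Lemma 2(i) give $\gamma\le a_{\lambda'}U+b_{\lambda'}s$. Multiplying by $T$ yields $(1-a_{\lambda'}U)T\le L+b_{\lambda'}S$. So a critical $\lambda$ attains the minimum in eq. 2, and $T=m^*$.

**The examples.** Use the linear kernel on the instances $\pm e_1,\dots,\pm e_n$, where the $e_i$ are orthonormal, and play $\lfloor T\rfloor$ rounds. In round $t$ there is an index $i_t$ such that the learner has selected neither $e_{i_t}$ nor $-e_{i_t}$. It must predict the same label $\hat y$ for both. Present the instance $-\hat ye_{i_t}$ with the label $-\hat y$. Every round is a mistake, and $z_t=e_{i_t}$.

**The comparator.** The learner controls the order of the indices, so we need a construction that works for every order. Let

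$$d_t(i)=\min\{|t-r|:i_r=i\},$$

which is $\infty$ if $i$ never occurs. Define

$$F(d)=\frac Ua\,h(\min(d,k)),\qquad u_t=\sum_{i=1}^nF(d_t(i))\,e_i.$$

We check the three requirements.

- *Loss.* Every margin equals $F(0)=\gamma$, so the total hinge loss is at most $(1-\gamma)T=L$.

- *Norm.* At most $2d+1$ indices have $d_t(i)\le d$. In increasing order, the $n$ distances are therefore at least $0,1,1,\dots,k,k$. Since $F$ is nonnegative and nonincreasing, $\|u_t\|^2\le\sum_{|d|\le k}F(|d|)^2=U^2$.

- *Shift.* Let $m_i=\min(d_t(i),d_{t+1}(i))$. A finite distance changes by at most 1 in one step. So coordinate $i$ changes by at most $F(m_i)-F(m_i+1)=(U\mu/a)g(m_i)$, where $g(\infty)=0$. At most $2d+2$ indices have $m_i\le d$, so in increasing order the $m_i$ are at least $0,0,1,1,\dots$. Since $g$ is nonnegative and nonincreasing on $d\ge0$,
$$\|u_{t+1}-u_t\|^2\le\Bigl(\frac{U\mu}a\Bigr)^2\cdot2\sum_{d\ge0}g(d)^2=s^2.$$
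The total shift is at most $sT=S$.

This proves:

**Theorem 2:** *Let $1<U<\sqrt{B+1}$, $S>0$ and $L\ge0$. For the linear kernel on $\mathbb R^{B+1}$, every deterministic learner with budget $B$ makes at least $\lfloor m^*\rfloor$ mistakes on some $(L,U,S)$-trackable sequence, even if it knows $L$, $U$ and $S$.*

### 3.3. The minimax number of mistakes

Fix $\zeta>0$, and consider any sequence of parameters such that

$$U\to\infty,\qquad U^2\le(1-\zeta)n,\qquad\frac S{U+\ln n}\to\infty.\tag{18}$$

The loss $L\ge0$ may vary arbitrarily. Take a critical $\lambda$ and put $x=aU<1$.

We first show that $x$ stays away from 1. By eq. 17,

$$U^2\mu b^2=x\cdot bs\le x(1-x),\qquad h_0=\gamma x/U^2\le U^{-2}.$$

Multiplying Lemma 2(iii) by $U^2$ gives $x^2-x(1-x)\le U^2/n+U^{-4}$. Hence $(1-x)(1+2x)\ge\zeta-U^{-4}$, and eventually $1-x\ge\zeta/4$.

Fix $\varepsilon<\zeta/8$. Eventually $\bar U\le(1+2\varepsilon)U$ and $\bar S\le(1+2\varepsilon)S$, so eq. 15 and eq. 17 give

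$$\bigl(1-(1+2\varepsilon)x\bigr)(M-L)\le(1+2\varepsilon)(xL+bS)=(1+2\varepsilon)(1-x)(m^*-L).$$

The first factor on the left is at least $(1-x)(1-8\varepsilon/\zeta)$.

Finally, $a\le1/U$, so Lemma 2(iv) gives $m^*-L\ge bS\ge US/12\to\infty$. The rounding in Theorem 2 is therefore negligible. Since $\varepsilon$ can be arbitrarily small, we obtain:

**Theorem 3:** *Under eq. 18,*

$$M^*-L=(1+o(1))(m^*-L),\qquad\text{and hence}\qquad M^*=(1+o(1))\,m^*.$$

*For each fixed $\varepsilon<\zeta/8$, Algorithm 1 eventually guarantees*

$$M-L\le\frac{1+2\varepsilon}{1-8\varepsilon/\zeta}\,(m^*-L).$$

We now evaluate $m^*$ for $L=0$. Here $\lambda$ is critical exactly when $U=a/h_0$, and then

$$\frac{m^*}{US}=\frac1{Us}=\frac{h_0^2}{\mu ab}.$$

Put $\lambda=2\theta/n$ and let $n\to\infty$. By eq. 6, locally uniformly in $\theta>0$,

$$\frac{a^2}{nh_0^2}\to\nu(\theta)=\frac{\tanh\theta}{2\theta}+\frac1{2\cosh^2\theta},\qquad\frac{h_0^2}{\mu ab}\to c(\theta)=\frac{2\cosh^2\theta}{\sqrt{\sinh^22\theta-4\theta^2}}.$$

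The function $\nu$ decreases strictly from 1 to 0. So if $U^2/n\to\nu(\theta)$, the intermediate value theorem provides critical values $\lambda$ with $n\lambda/2\to\theta$, and $m^*/(US)\to c(\theta)$.

Next we remove the budget. At a critical $\lambda$, Lemma 2(ii) reads $1\le U^2/n+Us$, so $m^*\le US/(1-U^2/n)$. If $U\to\infty$ and $S/U\to\infty$, then by Theorem 3 a budget of about $U^3$ achieves $(1+o(1))US$ mistakes.

Conversely, present a new orthonormal vector $e_t$ in every round, with any labels $y_t$. Put

$$u_t=\sum_r\alpha^{|t-r|}y_re_r,\qquad\alpha=\sqrt{\frac{U^2-1}{U^2+1}}.$$

Every margin is 1. Summing geometric series gives $\|u_t\|\le U$ and

$$\|u_{t+1}-u_t\|^2\le\frac{2(1-\alpha)}{1+\alpha}=\frac{1+o(1)}{U^2}.$$

Thus every labeling of $(1-o(1))US$ rounds is $(0,U,S)$-trackable. A deterministic learner can be made to err on all of them. With uniformly random labels, any learner errs on half of them in expectation. We have shown:

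**Corollary 1:** *Let $L=0$.*

*(a) Under eq. 18, if $U^2/(B+1)\to\nu(\theta)$, then $M^*=(c(\theta)+o(1))\,US$.*

*(b) Without a budget, if $U\to\infty$ and $S/U\to\infty$, the deterministic minimax number of mistakes is $(1+o(1))\,US$. No randomized learner can guarantee fewer than $(\frac12-o(1))\,US$ in expectation.*

Some values of these limits are:

| $\theta$ | $B/U^2$ | $M^*/(US)$ |
|---|---|---|
| 1 | 1.69 | 1.574 |
| 2 | 3.62 | 1.049 |
| 3 | 5.86 | 1.005 |

As $\theta\to\infty$ we have $1/\nu=2\theta+o(1)$, and so $c=1+(2+o(1))e^{-1/\nu}$. In contrast, eq. 1 requires $B\ge64U^2$, and its best leading term is $64US$.

## 4. Conclusions and Discussions

One pair of windows governs tracking on a budget. It decomposes every comparator for the learner, and it builds the worst comparator for the adversary. In the separable case, the resulting formula shows that for large $U$ and small $\varepsilon$, a budget of about $U^2\ln(2/\varepsilon)$ is necessary and sufficient to come within a factor $1+\varepsilon$ of the best deterministic learner with unlimited memory.

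Algorithm 1 predicts with $B$ kernel evaluations and $O(B)$ arithmetic operations. Each expert has $O(B)$ components in use at any time, so an update takes $O(RB^2)$ operations on as many stored numbers. For fixed $\varepsilon$ this is $O(B^2\ln^2B)$, regardless of the number of rounds. However, $R$ is exponential in a power of $1/\varepsilon$ and the constant $C$ is large. The algorithm establishes the optimal bound but is not a practical method.

Our analysis leaves open the exact constants when $U$ or $S/U$ stays bounded. It also leaves open the exact constant for randomized learners on a sequence fixed in advance. In the separable case, Corollary 1 places that constant between $1/2$ and $c(\theta)$.
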